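# Cost Scaling in Almost-Linear Time per Bit for Convex Network Flows with Real Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bland and Jensen solve the minimum cost flow problem with $\Lambda$-bit integer costs in $O(|V|^4\Lambda)$ operations, whatever the capacities. We obtain an expected bound of $|E|^{1+o(1)}\Lambda$ operations for a larger class of problems. The cost of an edge may be any convex piecewise linear function with $\Lambda$-bit integer slopes and any number of real breakpoints. Demands and finite capacities are arbitrary reals. We count one operation for an arithmetic step on reals, and one for an evaluation of the conjugate of a cost function. The algorithm is randomized, but its answer is always exact.

In this model the bound for convex costs is optimal up to the factor $|E|^{o(1)}$. The algorithm also solves the convex cost integer dual network flow problem. For that problem, the best earlier bounds that we know for arbitrary real function values contain the factor $|V||E|$.

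**Key words and phrases:** network flow, scaling, convex cost, real capacities, randomized algorithm

## Introduction

Let a network have $n$ vertices, $m$ edges and $\Lambda$-bit integer costs. Röck [17] and Bland and Jensen [2] showed that a minimum cost flow can be found by $O(n\Lambda)$ maximum flow computations. This takes $O(n^4\Lambda)$ operations, a number that does not depend on the capacities or demands. Goldberg and Tarjan [9] kept this independence and lowered the bound to $O(nm\log(n^2/m)(\Lambda+\log n))$.

Cost scaling also applies to the convex costs of Minty's monotone networks [15]. Ahuja, Hochbaum and Orlin [1] reached the Goldberg–Tarjan bound in that setting. The much faster algorithms found since 2022 [3,6,18] pay for the number of bits in the capacities.

We prove the following.

**Theorem 0.1.** *Consider a feasible flow problem on a connected network with $m$ edges. Let each edge cost be convex and piecewise linear, with integer slopes of magnitude at most $2^\Lambda$, where $\Lambda\ge1$. Let the demands, the finite bounds and the breakpoints be arbitrary reals. A randomized algorithm finds an optimal flow and integral optimal prices. Its expected number of arithmetic operations, comparisons, and evaluations of conjugate costs at integers is $m^{1+o(1)}\Lambda$.*

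Linear costs, the case treated in [2], have conjugates that take constant time to evaluate. The convex case does not reduce efficiently to the linear one by splitting edges. Even within one scaling phase an edge can have on the order of $n$ relevant pieces. After splitting, an almost-linear algorithm for linear costs would therefore do no better than [1].

The theorem has limits. It is a statement about the arithmetic model, and it is not a strongly polynomial bound. For linear costs and polynomially bounded integer data, Wice's algorithm [18] is faster by a subpolynomial factor. We report no computational tests.

Our method gives each edge a probability density for the optimal price difference across it. The center of the density suggests a flow on the edge. The imbalance of the suggested flows is sent along short paths, and this sharpens the densities. Progress is measured by the logarithm of the density at an optimal price difference. That quantity involves no capacity, and we need to raise it by only $O(\log m)$ per edge.

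Section 1 collects the known results that we use. Sections 2 and 3 develop the two parts of the main subroutine, which is assembled in Section 4. Section 5 proves Theorem 0.1, and Section 6 gives variations. Section 7 discusses related work and the sources of our ideas, and Section 8 concludes.

The graph $G=(V,E)$ is connected and loopless, so $n\le m+1$. Its incidence matrix $A$ has $+1$ at heads and $-1$ at tails. We write $\chi_v$ and $\chi_X$ for incidence vectors. We assume that $m$ is large, padding with edges of zero capacity if necessary. Drawing a uniform random number counts as one operation. We round only numbers of magnitude $m^{O(1)}$, which can be done by binary search.

## 1. Convex Cost Flows

The problem is

$$\text{minimize }\sum_e f_e(x(e))\quad\text{subject to } Ax=b,\quad l\le x\le u. \tag{P}$$

The *conjugate* of $f_e$ is

$$\varphi_e(\tau)=\max\{\tau x-f_e(x): l(e)\le x\le u(e)\}.$$

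It is convex, and it is linear between consecutive integers. Its slope is $l(e)$ for $\tau<-2^\Lambda$ and $u(e)$ for $\tau>2^\Lambda$. Conversely, every such function is the conjugate of an admissible cost. If $f_e$ is given by a list of breakpoints, then $\varphi_e$ can be evaluated by binary search in that list.

For *prices* $y\in\mathbb R^V$, the *tension* of $e$ is $(yA)(e)$. The dual of (P) minimizes

$$D(y)=\sum_e\varphi_e((yA)(e))-yb .$$

An edge is *in kilter* if $x(e)$ is a subgradient of $\varphi_e$ at its tension.

**Theorem 1.1** ([15]). *If (P) is feasible, then $D$ has an integral minimizer. A vector $x$ with $Ax=b$ and a vector $y$ are both optimal if and only if every edge is in kilter.*

We use three deterministic algorithms as subroutines. In their statements $\gamma=m^{o(1)}$ is a common bound, which we take to be at least $\log^3m$. Given edge lengths $\omega$, write $\|z\|=\sum_e\omega(e)|z(e)|$.

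**Theorem 1.2** ([3]). *A linear minimum cost flow problem with $s\le m^2$ edges and integer data of magnitude $m^{O(1)}$ can be solved in $O(s\gamma)$ operations, giving an integral flow and integral prices. In particular, a system of $s$ difference constraints with such data can be solved within this bound.*

The next result is the minimum ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. It combines their fully dynamic structure with dynamic trees.

**Theorem 1.3** ([5, Section 3]). *Let the edges have lengths $\omega$ between $m^{-O(1)}$ and $m^{O(1)}$, and gradients $g$ of magnitude $m^{O(1)}$. Fix $q,\varepsilon\in[m^{-O(1)},1]$. After $O(m\gamma)$ preprocessing, one can maintain a vector $\alpha\in\mathbb R^E$, initially zero, under $m^{O(1)}$ of the following operations, each in amortized time $\gamma$.*

- *Insert or delete an edge, or read $\alpha(e)$.*
- *Reset an edge: set $\alpha(e)=0$ and give $e$ a new length and gradient.*
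- *STEP, which has two possible outcomes. It may add to $\alpha$ a circulation $\Delta$ with $g\Delta=-q\varepsilon$ and $\|\Delta\|\le\varepsilon$, and report a set containing every edge with $\omega(e)|\alpha(e)|>\varepsilon$. Otherwise it certifies that $g\Delta\ge-\gamma q\|\Delta\|$ for every circulation $\Delta$.*

*If reported edges are reset, then $s$ successful calls of STEP report at most $\gamma s$ edges in all.*

**Theorem 1.4** ([13, Theorem 1.1 and Section 4.3]). *Let an undirected graph $G$, with positive integer lengths at most $m^{O(1)}$, undergo $m^{O(1)}$ insertions and deletions of edges and of terminals $U\subseteq V$. After $O(m\gamma)$ preprocessing, one can maintain a graph $H$ with $U\subseteq V(H)\subseteq V$ and the following properties.*

- *$H$ has at most $\gamma(1+|U|)$ edges.*
- *Each edge of $H$ is at least as long as the distance in $G$ between its ends.*
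- *Distances between terminals in $H$ are at most $\gamma$ times those in $G$.*

*Each update takes at most $\gamma$ operations and changes at most $\gamma$ edges of $H$.*

We round the lengths in $H$ up to integers.

## 2. Routing a Changing Demand

In this section directions and capacities are ignored. For a vector $d$ with sum zero, let $\mathrm{OPT}(d)=\min\{\|z\|:Az=d\}$.

A *routing* of $d$ is a list of *trips* $(s_j,t_j,\beta_j,\ell_j)$ with $\beta_j>0$, where $\ell_j$ is at least the current distance from $s_j$ to $t_j$ and

$$\sum_j\beta_j(\chi_{t_j}-\chi_{s_j})=d.$$

Its cost is $Z=\sum_j\beta_j\ell_j$. We need a routing that is nearly optimal most of the time. Put

$$L=\left\lfloor\sqrt{\log m/\log\gamma}\right\rfloor,\qquad \rho=(1+2\gamma)^{L+1}.$$

Then $L\to\infty$, $\rho=m^{o(1)}$ and $m^{1/L}\ge\gamma^L$.

**Lemma 2.1.** *Let $K$ be an integer with $m\le K^L\le m^2$. Let the lengths be positive integers and let $d$ be integral, all of magnitude $m^{O(1)}$. In each of at most $K^L$ rounds, an adversary may change one length and may change $d$ at two vertices, keeping its sum zero.*

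*A routing of $d$ can be maintained deterministically with $K^{L+2}\gamma^{O(L)}$ operations in all. It satisfies $Z\le\rho\,\mathrm{OPT}(d)$ in all but $O(LK^{L-1}\log m)$ rounds.*

*Proof.* For $0\le i\le L$, divide the rounds into consecutive *$i$-blocks* of $K^{L-i}$ rounds. Level $i$ has a terminal set $U_i$, a graph $H_i$, and an integral flow $z_i$ in $H_i$. We take $U_0=V$ and $H_0=G$. Each other $H_i$ comes from its own copy of Theorem 1.4. Put $r_0=d$, and let $r_{i+1}$ be $r_i$ minus the net inflow of $z_i$.

In each round let $P_0$ be the set of vertices where $d$ changed. Treat the levels in increasing order as follows.

1. If the round begins an $i$-block, set $U_{i+1}=\emptyset$. Otherwise let $P_{i+1}$ consist of $P_i$ and the ends of all edges inserted in or deleted from $H_i$ in this round, and add $P_{i+1}$ to $U_{i+1}$.
2. If the round begins an $(i+1)$-block, or if $i=L$, let $z_i$ be a cheapest flow in $H_i$ whose net inflow equals $r_i$ outside $U_{i+1}$. Otherwise leave $z_i$ alone, except to discard its flow on deleted edges.

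By induction on $i$, in a round that does not begin an $i$-block, $r_i$ changes only on $P_i$. Hence $r_i$ is always supported on $U_i$, and the flow required in rule 2 exists. Since $U_{L+1}$ is always empty, the edges carrying $z_0,\dots,z_L$ form a routing of $d$.

*Time.* We have $|P_{i+1}|\le|P_i|+2\gamma(2+|P_i|)$, so $|P_i|\le2(5\gamma)^i$. Thus $H_i$ has at most $\gamma^{O(L)}K^{L-i+1}$ edges. For $i<L$, the flow $z_i$ is recomputed once every $K^{L-i-1}$ rounds, and $z_L$ is recomputed in every round. Theorem 1.2 gives the stated bound, provided its data have magnitude $m^{O(1)}$. We check this next.

*Cost.* Let $\zeta_i$ be the current optimal value of the problem in rule 2, whether or not that problem is solved in the current round. An optimal flow for $r_i$ in $G$ splits into paths between terminals. Therefore

$$\zeta_i\le\gamma\,\mathrm{OPT}(r_i)\le\gamma\Big(\mathrm{OPT}(d)+\sum_{j<i}\mathrm{cost}(z_j)\Big). \tag{2.2}$$

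By induction, all these quantities are at most $(1+\gamma)^{L+1}m^{O(1)}=m^{O(1)}$ at all times.

During an $i$-block, $r_i$ changes only on $U_{i+1}$, and $H_i$ changes only in edges with both ends in $U_{i+1}$. Neither kind of change affects the problem in rule 2. Since $U_{i+1}$ grows, the integer $\zeta_i$ is nonincreasing during the block.

Call an $(i+1)$-block *bad* if $\zeta_i$ at its last round is less than half of $\zeta_i$ at its first round. Each $i$-block contains $O(\log m)$ bad $(i+1)$-blocks. So $O(LK^{L-1}\log m)$ rounds lie in bad blocks. In every other round $\mathrm{cost}(z_i)\le2\zeta_i$ for all $i$. Then (2.2) gives $Z\le\rho\,\mathrm{OPT}(d)$. ∎

We store the trips in a balanced tree. A trip can then be sampled with probability proportional to $\beta_j\ell_j$ in logarithmic time.

Flow can be sent on a trip by Theorem 1.3, using $q=1$ and zero gradients. Insert an edge from $t_j$ to $s_j$ with length $\ell_j$ and gradient $-3\gamma\ell_j$, call STEP, and delete the edge. Some cycle through the new edge has length at most $2\ell_j$, so STEP must succeed. On the original edges the effect is:

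$$\text{exactly } \varepsilon/(3\gamma\ell_j)\text{ units go from } s_j \text{ to } t_j, \text{ by a flow } z \text{ with } \|z\|\le\varepsilon . \tag{2.3}$$

## 3. The Density of an Edge

Fix an edge, and drop it from the notation. Put $N=m^3$, and let $\varepsilon=m^{-o(1)}$ tend to zero with $m$. The edge carries a density

$$p(\tau)\ \propto\ \exp(\theta\tau-T_0\varphi(\tau)),\qquad -N\le\tau\le N,$$

specified by two numbers $\theta$ and $T_0\ge0$. This density is log-concave.

We use the following standard facts [14, Section 5]. There is an absolute constant $a>0$ such that a log-concave density on the line, with mean $\bar\tau$ and standard deviation $\sigma$, is at most $(a\sigma)^{-1}e^{-a|\tau-\bar\tau|/\sigma}$ everywhere. It is also at least $a/\sigma$ for $|\tau-\bar\tau|\le a\sigma$.

The edge stores a *width* $\omega\in[a\sigma/16,\,a\sigma/4]$, which is a power of two. It also stores a *center* $\mu$ with $|\mu-\bar\tau|\le\varepsilon\omega$. For an absolute constant $c\in(0,1)$ we then have

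$$p(\tau)\le\frac1{c\omega}\,e^{-c|\tau-\mu|/\omega}\quad\text{for all }\tau, \tag{3.1a}$$

$$p(\tau)\ge c/\omega\quad\text{for }|\tau-\mu|\le2\omega. \tag{3.1b}$$

If $\sigma\ge m^{-6}$, then $\mu$ and $\omega$ can be computed in $m^{o(1)}$ operations, as follows. Binary search finds an integer mode of $p$. It also estimates the length of the interval on which $p$ is at least $1/e$ times its maximum, and that length is $\Theta(\sigma)$. Take Riemann sums for the first three moments about the mode, with mesh $\Theta(\varepsilon^2\sigma)$, out to distance $\Theta(\sigma/\varepsilon)$. The integrands are unimodal on each side of the mode and have exponential tails. So the error is $O(\varepsilon^2\sigma)$ in the mean and $O(\varepsilon^2\sigma^2)$ in the variance. The exponentials are needed only to accuracy $\varepsilon^{O(1)}$.

The *trial flow* $\xi$ of the edge is a subgradient of $\varphi$ at $\mu$. Define

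$$\psi(\tau)=\varphi(\tau)-\varphi(\mu)-\xi(\tau-\mu)\ \ge0,\qquad h=\max\{\psi(\mu-\omega),\psi(\mu+\omega)\}.$$

The first lemma bounds the error in the trial flow. It makes no assumption on the size of the slopes of $\varphi$.

**Lemma 3.2.** *Let $x^*$ be a subgradient of $\varphi$ at $\tau^*$, and put $\delta=\varphi(\mu)-\varphi(\tau^*)-x^*(\mu-\tau^*)\ge0$. Then*

$$\psi(\tau^*)+(x^*-\xi)(\mu-\tau^*)=-\delta,\qquad \omega|x^*-\xi|\le\delta+h.$$

*Proof.* The equation follows by substitution. The subgradient inequality at $\tau^*$ gives $\varphi(\mu\pm\omega)\ge\varphi(\mu)-\delta\pm x^*\omega$. Hence $\psi(\mu\pm\omega)\ge-\delta\pm(x^*-\xi)\omega$. ∎

To *refresh* the edge with parameters $\alpha$ and $t\ge0$ is to replace $T_0$ by $T_0+t$ and $\theta$ by $\theta+t\xi+\alpha$, and then recompute $\mu,\omega,\xi,h$. We mark the new values with primes. The new density is

$$p'(\tau)=p(\tau)\,e^{\alpha(\tau-\mu)-t\psi(\tau)}/M,$$

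where $M$ is the normalizing constant.

**Lemma 3.3.** *There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. If $|\alpha|\omega\le3\varepsilon$ and $th\le1$, then*

(a) *$\ln M\le C_1\varepsilon|\alpha|\omega-c_1th$;*

(b) *$\omega'=\Omega(\omega)$;*

(c) *$(T_0+t)\,|\xi'-\xi|=O(1/\omega)$.*

*Proof.* Expectations are taken under $p$. Write

$$M=\mathbb E\,e^{\alpha(\tau-\mu)}-\mathbb E\big[e^{\alpha(\tau-\mu)}(1-e^{-t\psi(\tau)})\big].$$

By Taylor expansion and (3.1a), the first term is at most $1+\varepsilon|\alpha|\omega+O(\alpha^2\omega^2)$.

On one of $[\mu+\omega,\mu+2\omega]$ and $[\mu-2\omega,\mu-\omega]$ we have $\psi\ge h$. That interval has probability at least $c$. On it, $e^{\alpha(\tau-\mu)}\ge\frac12$ and $1-e^{-t\psi}\ge th/2$. The second expectation is therefore at least $cth/4$. Since $\ln M\le M-1$, this proves (a).

On $[\mu-\omega,\mu+\omega]$ we have $t\psi\le1$, so $M\ge c/e$. Then (3.1a) gives $p'=O(1/\omega)$ everywhere. Applying (3.1b) to $p'$ gives (b).

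By (3.1), the convex function $-\ln p$ varies by $O(1)$ on $[\mu-\omega,\mu+\omega]$. Its subgradient $T_0\xi-\theta$ at $\mu$ is therefore $O(1/\omega)$. The same holds after the refresh. Now (c) follows from (b) and

$$(T_0+t)(\xi'-\xi)=\big((T_0+t)\xi'-\theta'\big)+(\theta-T_0\xi)+\alpha .\qquad∎$$

## 4. The Pricing Subproblem

**Theorem 4.1.** *There is a randomized procedure PRICE that always halts within $m^{1+o(1)}$ operations and has the following property. Suppose that (P) is feasible. Fix optimal prices $y^*$ such that $ny^*$ is integral and every tension of $y^*$ lies in $[-N,N]$.*

*With probability $1-o(1)$, PRICE returns integral optimal prices $y$, a set $F\subseteq E$, and values $\xi(e)$ for $e\notin F$. They satisfy $yA=y^*A$ on $F$, and every optimal flow equals $\xi$ outside $F$.*

### Description

Choose the parameters

$$\kappa=\frac{c_1}{100\gamma\rho},\quad q=\frac\kappa\gamma,\quad \varepsilon=\frac q{2C_1},\quad K=\left\lceil\Big(\frac{\gamma^2m}{q\varepsilon}\Big)^{1/L}\right\rceil,\quad Q=m^9 .$$

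Then $K=m^{o(1)}$, $K^L=m^{1+o(1)}$ and $K\ge\gamma^L$. Let $\omega_0$ be a power of two in $[m^{-7}/2,\,m^{-7}]$.

We keep two copies of the structure in Theorem 1.3, both with the widths as lengths. The first has gradients $\mu$ and parameter $q$. The second is used for (2.3). Let $\alpha$ be the sum of their vectors.

There is also a clock $T$. Let $T_e$ be the time at which $e$ was last refreshed, initially zero. The edge is *due* at time $T_e+1/h(e)$, or never if $h(e)=0$. It is refreshed when it is due or reported, with parameters $\alpha(e)$ and $t=T-T_e$. It is then reset in both structures. The hypotheses of Lemma 3.3 thus hold at every refresh.

If a refresh produces $\omega(e)<m^{-5}$, then $e$ is *pinned*. It joins $F$, its center is rounded to the nearest integer, and its width becomes $\omega_0$. A pinned edge is never due, and refreshing it only resets it.

Keep a representative vertex for each component of $(V,F)$. At a representative, let $d$ be the sum of $b-A\xi$ over the component. Elsewhere let $d$ be zero. Edges of $F$ do not affect $d$, and a refresh changes at most two entries of $d$.

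Fix a vertex $v_0$. Given the current *scale* $S$, round each $d(v)$ with $v\ne v_0$ toward zero to a multiple $d'(v)$ of $1/(QS)$. Choose $d'(v_0)$ to make the sum zero. Apply Lemma 2.1 to the integer demand $QSd'$ and the integer lengths $\omega/\omega_0$. After rescaling, this gives a routing of $d'$ of cost $Z$.

In Figure 4.1, $T_{\rm due}$ is the earliest due time, $d_{\max}=\max_{v\ne v_0}|d(v)|$, and $1/0=\infty$. Heaps maintain both quantities.

```
PROCEDURE PRICE:
 0. SET T = S = 0; F = ∅; d' = 0;
    give every edge the uniform density, with center 0;
 1. Make the centers nearly a tension:
    CALL STEP in the first structure;
    IF it succeeds, refresh the reported edges and GOTO 1;
 2. Change the scale:
    IF T < 2S GOTO 3;
    SET T' = min{T_due, 1/(Q d_max)};  IF T' = ∞ GOTO 4;
    SET T = max{T, T'};  SET S = T;
    recompute the nonzero entries of d';
    refresh the edges that are due;  GOTO 1;
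 3. Advance the clock:
    SET λ = min{ε/(3γZ), T_due − T, 2S − T};
    choose at most one trip, taking trip j with probability
        3γλβ_j ℓ_j/ε, and send flow on it as in (2.3);
    SET T = T + λ;
    refresh the edges that are reported or due;  GOTO 1;
 4. Find an integral y whose tension is μ(e) for e in F, and
    lies between ⌊μ(e) − ω(e)⌋ and ⌈μ(e) + ω(e)⌉ otherwise;
    RETURN (y, F, ξ);
END PRICE
```

*Figure 4.1. The pricing procedure.*

Each of the following uses one round of Lemma 2.1: a successful STEP in step 1, a change of scale, an advance in step 3, a refresh, and an update of one entry of $QSd'$ together with its entry at $v_0$. The procedure gives up after $K^L$ rounds, or if step 4 has no solution. The initial gradients are zero, so no refresh occurs while $S=0$.

### Counting the rounds

**Lemma 4.2.** *At all times $S\|d\|_1\le13m^9$. Suppose that so far $X$ circulations have been added in the two structures, and $R_0$ refreshes have been of due edges. Then the number of rounds used is $O((n+\gamma X+R_0)\log m)$.*

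*Proof.* By Lemma 3.3(c), a refresh increases $\|d\|_1$ by at most $m^6/S$. Merging components does not increase it. So during one scale the total increase is at most $m^8/S$.

Suppose the clock runs from $S$ to $2S$. It does so in at most $m^2$ advances, so one advance has $\lambda\ge S/m^2$, and hence $Z\le m^2/S$. Since $Z\ge\omega_0\|d'\|_1/2$, we have $S\|d\|_1\le5m^9$ at that moment. Thus $S\|d\|_1\le6m^9$ when the scale ends.

The next scale $S'$ is either $2S$ or at most $1/(Qd_{\max})$. In both cases $S'\|d\|_1\le12m^9$. The first scale is of the second kind. This proves the first assertion.

There are $R\le\gamma X+R_0$ refreshes, so the entries of $d$ take at most $n+2R$ successive values in all. A value is rounded again in step 2 only if $1/Q\le S|d(v)|\le13m^9$. Since $S$ at least doubles each time, this happens $O(\log m)$ times per value.

Each change of scale rounds some entry or refreshes some edge. Each advance sends flow, makes an edge due, or ends a scale. The second assertion follows. ∎

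In particular, the demands passed to Lemma 2.1 have magnitude $m^{O(1)}$. Lemma 2.1 and Theorems 1.2 and 1.3 now give the time bound of Theorem 4.1, with no assumption on $y^*$.

### The potential

Let $\tau^*=y^*A$, and let $x^*$ be an optimal flow. Call a pin *wrong* if the rounded center differs from $\tau^*(e)$. We follow the procedure until it stops, gives up, or makes its first wrong pin.

For an unpinned edge, with the index $e$ suppressed on the right, define

$$\Phi_e=-\ln p(\tau^*)+\alpha(\mu-\tau^*)+C_1\varepsilon|\alpha|\omega+(T-T_e)\big(\psi(\tau^*)-c_1h\big).$$

When an edge is pinned, $\Phi_e$ keeps the value it had after that refresh, before the rounding. Let $\Phi=\sum_e\Phi_e$. Initially $\Phi=m\ln(2N)$.

**Lemma 4.3.** *A refresh does not increase $\Phi$. Always $\Phi\ge-O(m\log m)$. After a wrong pin, $\Phi\ge m^3$.*

*Proof.* After a refresh, $\Phi_e$ equals

$$-\ln p'(\tau^*)=-\ln p(\tau^*)+\alpha(\mu-\tau^*)+t\psi(\tau^*)+\ln M .$$

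The first assertion follows from Lemma 3.3(a). By (3.1a) and $|\alpha|\omega\le3\varepsilon$,

$$\Phi_e\ge\frac{c\,|\tau^*-\mu|}{2\omega}-O(\log m).$$

This gives the second assertion.

The density has an integer mode, and (3.1) places that mode within $O(\omega)$ of $\mu$. A pin therefore moves the center by $O(m^{-5})$. Since $n\tau^*$ is integral, a wrong pin implies $|\tau^*-\mu|\ge1/(2n)$ before the rounding. Then $\Phi_e=\Omega(m^4)$. ∎

Next suppose that step 1 adds a circulation $\Delta$. We have $\tau^*\Delta=0$, and $\mu=\tau^*$ on $F$. So the change in $\Phi$ is at most

$$\mu\Delta+C_1\varepsilon\|\Delta\|\le-q\varepsilon/2 . \tag{4.4}$$

When step 1 ends, $\mu\Delta\ge-\kappa\|\Delta\|$ for every circulation $\Delta$. Give each edge length $\kappa\omega(e)+\mu(e)$ forward and $\kappa\omega(e)-\mu(e)$ backward. There is no negative cycle, so there are prices $\hat y$ with

$$|(\hat yA)(e)-\mu(e)|\le\kappa\,\omega(e)\quad\text{for all }e. \tag{4.5}$$

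The algorithm does not compute $\hat y$.

A *tick* is an increase of the clock by some $\lambda$, together with the flow sent, if any. For a tick in step 2 we have $d'=0$, and we take $Z=0$. Call a tick *good* if $Z\le\rho\,\mathrm{OPT}(d')$. By Lemma 2.1, at most $B=O(LK^{L-1}\log m)$ ticks are not good.

With $\delta(e)$ as in Lemma 3.2, put

$$W=\sum_{e\notin F}\big(\delta(e)+h(e)\big).$$

**Lemma 4.6.** *Conditioned on the past, a good tick changes $\Phi$ in expectation by at most $-c_1\lambda W/2+m^{-3}$. For any other tick, the same bound holds with $2\kappa\varepsilon$ added. Moreover, a good tick has $\lambda Z\le\rho(2\lambda W+m^{-3})$.*

*Proof.* Let $w=x^*-\xi$ on $E\setminus F$, and $w=0$ on $F$. Lemma 3.2 gives $\|w\|\le W$, and hence $\|w\|_1\le m^5W$.

The vector $d-Aw$ sums to zero on every component of $(V,F)$, and its $1$-norm is at most $4\|w\|_1$. Route it on a spanning forest of $F$. This adds length at most $2n\omega_0m^5W\le W$. We have thus extended $w$ so that

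$$Aw=d,\qquad\|w\|\le2W. \tag{4.7}$$

Every tick satisfies $\lambda\|d-d'\|_1\le2n/Q$. In step 3 this is because $\lambda\le S$. In step 2 it is because $\lambda\le1/(Qd_{\max})$. All distances are at most $nN$, so

$$\lambda\,\mathrm{OPT}(d')\le2\lambda W+2n^2N/Q. \tag{4.8}$$

This proves the last assertion.

Let $z$ be the flow sent during the tick, possibly zero. By (2.3) and the choice of probabilities,

$$\mathbb E\,Az=\lambda d',\qquad \mathbb E\|z\|\le3\gamma\lambda Z\le\varepsilon .$$

Since $\mu=\tau^*$ on $F$, the change in $\Phi$ is at most

$$(\mu-\tau^*)z+C_1\varepsilon\|z\|+\lambda\sum_{e\notin F}\big(\psi_e(\tau^*(e))-c_1h(e)\big).$$

By (4.5) and $C_1\varepsilon\le\kappa$, the first two terms together have expectation at most

$$\lambda(\hat y-y^*)d'+6\gamma\kappa\lambda Z .$$

Any two entries of $\hat y-y^*$ differ by at most $3nN$. Replacing $d'$ by $d$ therefore costs at most $6n^2N/Q$. By (4.5) and (4.7),

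$$(\hat y-y^*)d\le\sum_{e\notin F}\big(x^*(e)-\xi(e)\big)\big(\mu(e)-\tau^*(e)\big)+2\kappa W .$$

The equation in Lemma 3.2 now bounds the expected change in $\Phi$ by

$$-(c_1-2\kappa)\lambda W+6\gamma\kappa\lambda Z+6n^2N/Q .$$

The middle term is always at most $2\kappa\varepsilon$. For a good tick, (4.8) bounds it by $0.12\,c_1\lambda W+2n^2N/Q$. Finally, $8n^2N/Q\le m^{-3}$. ∎

### Proof of Theorem 4.1

Let $J$ be the number of successful calls in step 1, and let $Y$ be the sum of $\lambda W$ over all ticks. There are at most $m^2$ rounds. Summing (4.4) and the bounds of Lemmas 4.3 and 4.6 gives, at the stopping time,

$$\mathbb E\big[\Phi+c_1Y/2+q\varepsilon J/2\big]\le m\ln(2N)+2\kappa\varepsilon B+1. \tag{4.9}$$

The right side is $O(m^2)$. By Lemma 4.3 and Markov's inequality, a wrong pin has probability $O(1/m)$. Also,

$$\mathbb EY=O(m\log m+\kappa\varepsilon B),\qquad \mathbb EJ=O\Big(\frac{m\log m}{q\varepsilon}+\gamma B\Big).$$

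A tick sends flow with probability $3\gamma\lambda Z/\varepsilon$. By Lemma 4.6, the expected number of ticks that do so is at most $B+(6\gamma\rho/\varepsilon)(\mathbb EY+1)$. An edge becomes due only after contributing $(T-T_e)h(e)=1$ to $Y$, so $R_0\le Y$. Hence

$$\mathbb E[X+R_0]=O\Big(\frac{m\log m}{q\varepsilon}+\gamma B\Big).$$

By Lemma 4.2, the expected number of rounds is

$$O\Big(\frac{\gamma m\log^2m}{q\varepsilon}+\gamma^2LK^{L-1}\log^2m\Big)=o(K^L).$$

Here we used $\gamma\ge\log^3m$ and $K\ge\gamma^L$. So with probability $1-o(1)$ the procedure reaches step 4 without a wrong pin.

At that point $d=0$. For each $e\notin F$ we have $h(e)=0$, so $\varphi_e$ is linear with slope $\xi(e)$ on $[\mu(e)-\omega(e),\,\mu(e)+\omega(e)]$.

Put $y'(v)=y^*(v)+(\hat y-y^*)(r)$, where $r$ represents the component of $v$. Then $y'A=\tau^*$ on $F$, and (4.5) gives $|y'(v)-\hat y(v)|\le n\omega_0$. So for $e\notin F$ the tension of $y'$ lies inside the interval just named. By convexity,

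$$D(y^*)-D(y')\ge-(y^*-y')d=0 .$$

Thus $y'$ is optimal. Theorem 1.1 then shows that every optimal flow equals $\xi$ outside $F$.

The prices $y'$ satisfy the difference constraints of step 4, so these constraints have an integral solution. Breakpoints of $\varphi_e$ are integers, so every solution is in kilter with $x^*$ and is optimal. ∎

## 5. The Cost Scaling Algorithm

Theorem 4.1 needs a bound on the optimal tensions, and its answer is not certified. We deal with the second point first.

**Lemma 5.1.** *Given integral prices $y$, a randomized procedure takes $m^{1+o(1)}$ operations and either fails or returns a flow in kilter with $y$. If $y$ is optimal, it succeeds with probability at least $2/3$.*

*Proof.* Let $l'(e)$ and $u'(e)$ be the left and right slopes of $\varphi_e$ at $(yA)(e)$. We need $x$ with $Ax=b$ and $l'\le x\le u'$. Such an $x$ exists if $y$ is optimal. Give this problem independent linear costs $a(e)$, uniform on $\{1,\dots,8m\}$.

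If the optimum is not unique, then some bound is tight at one optimal vertex and slack at another. Fix a bound on an edge $e$, and fix the other costs. This event can then occur for at most one value of $a(e)$. Indeed, once the bound is tight at some optimum, moving $a(e)$ in its favor makes it tight at every optimum. So the optimum $x^*$ is unique with probability at least $3/4$.

Suppose it is unique. The edges with $l'<x^*<u'$ form a forest. Also, every simple residual cycle has cost at least $1$, apart from those formed by the two directions of one edge.

Subtract $1/n$ from the cost of each residual arc whose reverse is absent. No negative cycle arises. Shortest path distances then give optimal prices $y^*$ with $ny^*$ integral and with tensions of magnitude at most $n(8m+1)\le N$. An edge with $l'<u'$ has tension $a(e)$ only if it belongs to the forest.

Apply Theorem 4.1 with this $y^*$. It supplies $x^*$ outside $F$. On $F$, the kilter conditions fix $x^*(e)$ unless $e$ lies in the forest, and conservation determines the remaining values. Return the resulting vector only after checking $Ax=b$ and $l'\le x\le u'$. ∎

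For $0\le j\le\Lambda$, let $\varphi_e^j$ equal $2^{-j}\varphi_e(2^j\tau)$ at integers $\tau$ and be linear in between. Its extreme slopes are still $l(e)$ and $u(e)$. It therefore defines a feasible problem $P_j$, with dual objective $D_j$, and $P_0$ is (P).

**Lemma 5.2.** *Let $y=0$ if $j=\Lambda$. Otherwise let $y$ be an integral minimizer of $D_{j+1}$. Then $D_j$ has an integral minimizer $y^*$ such that all tensions of $y^*-2y$ have magnitude less than $n$.*

*Proof.* Choose an integral minimizer $y^*$ for which $z=y^*-2y$ has the least spread $\max z-\min z$. Suppose this spread is at least $n$. Then there is a nonempty proper subset $X$ of $V$ such that every value of $z$ on $X$ exceeds every value outside $X$ by at least $2$.

If $j<\Lambda$, convexity on each edge gives

$$D_j(2y+2\chi_X)+D_j(y^*-2\chi_X)\le D_j(2y)+D_j(y^*).$$

Moreover $D_j(2y+2\chi_X)=2D_{j+1}(y+\chi_X)\ge2D_{j+1}(y)=D_j(2y)$. So $y^*-2\chi_X$ is a minimizer with smaller spread.

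If $j=\Lambda$, each $\varphi_e^\Lambda$ is linear for $\tau\ge1$ and for $\tau\le-1$. Hence $D_\Lambda(y^*+t\chi_X)$ is linear for $t\ge-1$. It has a minimum at $t=0$, so it is constant there. Then $y^*-\chi_X$ is a minimizer with smaller spread. ∎

*Proof of Theorem 0.1.* Start with $y=0$, and for $j=\Lambda,\dots,0$ do the following.

1. Apply PRICE to the functions $\tau\mapsto\varphi_e^j(\tau+2(yA)(e))$, and add $2y$ to the prices it returns.
2. Apply Lemma 5.1 to these prices in $P_j$. If either procedure fails, return to step 1. Otherwise take these prices as the new $y$.

Accepted prices are optimal for $P_j$ by Theorem 1.1. By Lemma 5.2, the hypothesis of Theorem 4.1 therefore holds in every phase. Each attempt succeeds with probability at least $1/2$ and takes $m^{1+o(1)}$ operations. The last of the $\Lambda+1$ phases yields an optimal pair for (P). ∎

## 6. Variations

The assumption of feasibility can be removed by the usual artificial edges of cost $n2^\Lambda+1$. They add $O(\log n)$ bits to the costs and leave the bound unchanged.

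**Corollary 6.1.** *For each edge of a connected graph, let $\varphi_e$ be a real-valued convex function on a given interval of integers within $[-C,C]$, where $C\ge2$. Suppose that some integral $y$ has all its tensions in these intervals. Then $\sum_e\varphi_e((yA)(e))$ can be minimized exactly over all such $y$, with an expected $m^{1+o(1)}\log C$ operations and function evaluations.*

*Proof.* Binary search finds the range $\max\varphi_e-\min\varphi_e$ of each function. Let $M$ be one plus the sum of these ranges. Interpolate $\varphi_e$ linearly, and continue it beyond its interval with slopes $-M$ and $M$. The result is convex, and no integral minimizer of the sum leaves an interval. Apply Theorem 0.1 with $b=0$, for which the zero flow is feasible. ∎

Convex terms in single prices can be put on edges from a new root vertex. Corollary 6.1 thus covers the problem of [1].

**Corollary 6.2.** *Suppose (P) is feasible and its costs are arbitrary convex functions with slopes of magnitude at most $C$. Let $\eta>0$. One can find an exactly feasible flow $x$ and prices $y$ such that each $x(e)$ is a subgradient of $\varphi_e$ at a point within $\eta$ of $(yA)(e)$. The expected number of operations and evaluations of conjugates is $m^{1+o(1)}\log(2+C/\eta)$.*

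*Proof.* Interpolate each $\varphi_e$ at the multiples of $\eta$, and apply Theorem 0.1 with $\eta$ as the unit of price. A subgradient of the interpolant at a grid point lies between the slopes of the two adjacent chords. It is therefore a subgradient of $\varphi_e$ within distance $\eta$ of that point. ∎

The usual argument for binary search shows that an always-correct algorithm for the task in Theorem 0.1 needs $\Omega(m\Lambda)$ evaluations in expectation. Take a tree with $b=0$. For each edge, halve $I_0=\{0,\dots,2^\Lambda-1\}$ repeatedly at random, obtaining intervals $I_0\supset\dots\supset I_\Lambda$. At integers put

$$\varphi_e(\tau)=\max_i\,2^{-(\Lambda+1)i}\,\mathrm{dist}(\tau,I_i).$$

The optimal tension is the single point of $I_\Lambda$. The value $\varphi_e(\tau)$ depends only on the first interval that misses $\tau$. So one evaluation reveals at most two new halvings on average, and all $m\Lambda$ halvings must be found.

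## 7. Relationship to Other Recent Results

For linear costs and real capacities, the bounds to compare with are those of Goldberg and Tarjan [9] and Orlin [16]. Theorem 0.1 improves the former by a factor $n^{1-o(1)}$ on simple graphs. Orlin's bound, $O(m\log n\,(m+n\log n))$, does not involve $\Lambda$. Ours is smaller when $\Lambda\le m^{1-\eta}$ for a fixed $\eta>0$. Dadush, Orlin, Sidford and Végh [7] remove the dependence on capacities from fast maximum flow algorithms by maintaining summaries of reachability. Our method needs no such summaries.

For convex costs the closest work is [1]. Karzanov and McCormick [11] and Kolmogorov and Shioura [12] give algorithms based on cycles and on cuts. Chen et al. [6] treat convex flows in almost-linear time to high additive accuracy, given suitable barriers and data of bounded magnitude. Such accuracy need not identify an optimum when the function values on different edges have unrelated sizes. The bounds of [3] and [18] likewise depend on the size of the numbers.

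Several ingredients of the proof are borrowed.

- Reducing a potential by minimum ratio cycles is due to [6]. Tolerating a data structure that is sometimes inaccurate, as in Lemma 2.1, is in the spirit of their rebuilding game.
- Contracting an edge once such a method has driven it to an extreme is used in [5] for strong components.
- Charging each imbalance for $O(\log m)$ scales follows Orlin [16].
- Our densities are exponential weights of the kind behind the entropic barrier of Bubeck and Eldan [4].
- Lemma 5.2 is a standard proximity statement; see [10,12].
- The isolation argument in Lemma 5.1 appears in [8].

Our contribution is the pricing procedure, together with the routing lemma that makes it fast. Lemma 3.2 shows that the error in the trial flows is paid for by a decrease in the potential, however many pieces the costs have and however long those pieces are.

## 8. Conclusions

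With randomization, one phase of cost scaling can be done in almost-linear expected time, for real capacities and for convex piecewise linear costs with integer slopes. When the conjugate costs are given by an oracle, only a subpolynomial factor remains to be gained. We do not know whether that factor can be made polylogarithmic, or whether the algorithm for convex costs can be made deterministic.
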